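# The Double Diagonal Estimator in General Markets: Heterogeneous Types, Arbitrary Market Balance and Finite Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided randomization gives a marketplace several estimators of a global treatment effect, and interference biases each of them. Chawla and Syrgkanis proved that their Double Diagonal (DD) estimator is less biased than the naive two-sided (TSRN) estimator below a threshold on the outside option. Their theorem assumes one type on each side, balanced supply and demand, an even customer split and a sufficiently small effect. We analyze the general mean field model under a proportional treatment. We prove that (i) TSRN overestimates in every market, at every allocation and effect size. When at most half of each side is treated, we also prove that (ii) heterogeneous markets obey a sharp threshold on an observable *effective* outside option, over an explicit range of effect sizes, and (iii) in single-type markets, the small-effect threshold is exactly the condition for DD to win at every effect size. In balanced markets, heterogeneity does not lower the threshold. With an even customer split, the threshold exceeds 2 at every market balance.

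## 1 Introduction

On a booking platform, treated and control participants compete for the same inventory and the same customers. An experimental contrast therefore differs from the global treatment effect (GTE) of a full launch. Johari et al. (2022) proposed randomizing both sides of the market and introduced the TSRN estimator. Chawla and Syrgkanis (2026) proposed the DD estimator for the same design.

The main theorem of Chawla and Syrgkanis concerns one customer type, one listing type, equal arrival and turnover rates, and a 50–50 customer split. For sufficiently small effects, it shows that DD underestimates, that TSRN overestimates, and that DD is less biased when the outside option $a$ is below a threshold. The threshold is about $2.34$ when half of the listings are treated. They leave heterogeneous markets as an open direction, and they give no bound on how small the effect must be.

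**Our Contributions.** We allow any numbers of types and any market balance. The treatment multiplies all propensities by $1+\varepsilon$. Items 2–4 assume that at most half of each side is treated.

1. **Bias directions.** TSRN overestimates for every $\varepsilon>0$. We give an explicit condition under which DD underestimates, and show that some condition is necessary.
2. **A sharp threshold for heterogeneous markets.** Baseline totals determine an effective outside option $a$. Below a threshold $a^\dagger$, DD is less biased in every market, for an explicit range of $\varepsilon$ that does not depend on the number of types. The threshold cannot be raised.
3. **Effects of every size.** In single-type markets we characterize exactly when DD is less biased for all $\varepsilon>0$. In heterogeneous markets, baseline occupancy or conversion of at least 80% suffices.
4. **Explicit values.** In balanced markets $a^\dagger$ equals the single-type threshold, so the constant $2.34$ survives arbitrary heterogeneity of types. With a 50–50 customer split, $a^\dagger>2$ at every market balance.

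**Organization.** Section 2 reviews earlier work. Sections 3 and 4 set up the market, the experiment and the estimators. Section 5 states the results, and Section 6 concludes. Longer proofs are in Appendix A.

## 2 Related Work

The closest work is Chawla and Syrgkanis (2026). We take from it the DD estimator, its expression as a difference of inventories, and the idea of comparing the two biases through their sum. Their proof differentiates a two-dimensional system at $\varepsilon=0$ and analyzes the resulting polynomials. Ours uses identities and inequalities that hold in every dimension and at finite $\varepsilon$.

The model is due to Johari et al. (2022), who identify unbiased estimators in extremely imbalanced markets. The bias of one-sided estimators under sign-consistent treatments is studied there and by Li et al. (2022), Bright et al. (2025) and Johari et al. (2024). Johari and Murthy (2026) compare one-sided designs as imbalance grows. Masoero et al. (2026), Sudijono et al. (2026) and Tian et al. (2026) develop design-based estimation and inference for two-sided randomization. The factorial decomposition used in Lemma 1 is standard in that literature.

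Several of our tools have earlier sources. The symmetric steady-state equations (1) are the matching equations of Dagsvik (2000) and Menzel (2015). Convex potentials for such systems appear in Johari et al. (2022) and in Decker et al. (2013), who also derive comparative statics in the population sizes for a related model. Lemma 2 uses the Dirichlet principle and Rayleigh monotonicity for electrical networks (Doyle and Snell, 1984). Lemma 5 uses the classical comparison argument for monotone subhomogeneous maps (Krasnosel'skii, 1964). We prove everything we need.

## 3 The Mean Field Market Model

### 3.1 Primitives and Steady State

Customers of type $i\in[n]$ arrive at rate $\lambda_i>0$, with total rate $\mu$. Listings of type $j\in[m]$ have mass $\rho_j>0$, with total mass $1$. Occupied listings return at rate $1$. When the available masses are $v_j$, a type-$i$ customer books type $j$ with probability
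$$\frac{P_{ij}v_j}{w_i+\sum_lP_{il}v_l},$$
where $P_{ij}\ge0$ is a propensity and $w_i>0$ is the outside option. Put $K_{ij}=P_{ij}/w_i$ and assume $K\ne0$.

Let $u_i$ be the rate at which type-$i$ customers leave without booking. The pair $(i,j)$ then books at rate $q_{ij}=K_{ij}u_iv_j$, and the steady state solves
$$u\,(1+Kv)=\lambda,\qquad v\,(1+K^\top u)=\rho. \tag{1}$$
Products, quotients and inequalities of vectors are coordinatewise. Equations (1) are the first-order conditions for minimizing
$$\sum_i(u_i-\lambda_i\log u_i)+\sum_j(v_j-\rho_j\log v_j)+u^\top Kv .$$
In the variables $(\log u,\log v)$, this function is coercive and has a positive definite Hessian. So (1) has a unique positive solution, which depends smoothly on $K$.

Under global control, define
$$Q=\sum_{ij}q_{ij},\qquad U=\sum_iu_i=\mu-Q,\qquad V=\sum_jv_j=1-Q.$$
Thus $Q$ is the occupancy and $Q/\mu$ is the conversion rate. Let $x_i=u_i/\lambda_i$ be the probability of not booking, and let $y_j=v_j/\rho_j$ be the availability. Set
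$$X=\sum_{ij}q_{ij}x_i,\qquad Y=\sum_{ij}q_{ij}y_j,\qquad B=\max_{K_{ij}>0}\frac{y_j(1-x_i)}{x_i}.$$

### 3.2 Global Treatment Effect and Effective Outside Option

A treatment replaces $K$ by $\tilde K$. If $Q_T$ is the steady-state booking rate under $\tilde K$, then $\mathrm{GTE}=Q_T-Q$.

**Definition 1 (Effective Outside Option).** The effective outside option of a market is
$$a=\frac{UV}{Q}=\frac{(\mu-Q)(1-Q)}{Q}.$$

We have $1/a=\sum_{ij}K_{ij}(u_i/U)(v_j/V)$, so $a$ is a weighted harmonic mean of the ratios $w_i/P_{ij}$. For $n=m=1$ it is exactly the parameter of Chawla and Syrgkanis. For fixed $\mu$, it decreases from $\infty$ to $0$ as $Q$ increases from $0$ to $\min(\mu,1)$.

## 4 Two-Sided Experiments and Estimators

### 4.1 The Experiment

Customers are treated with probability $\alpha=\alpha_C\in(0,1)$ and listings with probability $\beta=\alpha_L\in(0,1)$. Write $(\alpha_0,\alpha_1)=(1-\alpha,\alpha)$ and $(\beta_0,\beta_1)=(1-\beta,\beta)$. Customer cohort $d$ and listing cohort $z$ interact through $K^{dz}$, which is $\tilde K$ if $d=z=1$ and $K$ otherwise.

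Let $u^d$ and $v^z$ be the steady-state vectors of the cohorts, divided by their cohort shares. Applying (1) to the doubled type space gives
$$u^d\Big(1+\sum_z\beta_zK^{dz}v^z\Big)=\lambda,\qquad v^z\Big(1+\sum_d\alpha_d(K^{dz})^\top u^d\Big)=\rho. \tag{2}$$
The normalized booking rate of cell $(d,z)$ is $\bar Q_{dz}=(u^d)^\top K^{dz}v^z$. The total booking rate is $Q_e=\sum_{d,z}\alpha_d\beta_z\bar Q_{dz}$. We also write
$$\bar u=\sum_d\alpha_du^d,\qquad \bar v=\sum_z\beta_zv^z,\qquad x^0=\frac{u^0}{\lambda}=\frac1{1+K\bar v},\qquad y^0=\frac{v^0}{\rho}=\frac1{1+K^\top\bar u}.$$

### 4.2 The Estimators

Put $\sigma=(1-\alpha)(1-\beta)$ and
$$\omega_0=\frac{\sigma}{1-\alpha\beta},\qquad \omega_1=\frac{(1-\alpha)\beta}{1-\alpha\beta},\qquad \omega_2=\frac{\alpha(1-\beta)}{1-\alpha\beta},\qquad \omega_3=\omega_2+\alpha .$$
Then $\omega_0+\omega_1+\omega_2=1$. The two estimators are
$$\mathrm{TSRN}=\bar Q_{11}-\big(\omega_0\bar Q_{00}+\omega_1\bar Q_{01}+\omega_2\bar Q_{10}\big),\qquad \mathrm{DD}=\sum_d\alpha_d(\bar Q_{d1}-\bar Q_{d0}).$$
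We say that **DD wins** if $|\mathrm{DD}-\mathrm{GTE}|<|\mathrm{TSRN}-\mathrm{GTE}|$, and that **TSRN wins** if the reverse strict inequality holds.

**Lemma 1 (Exact Formulas).** *Suppose $K\le\tilde K\le(1+\varepsilon)K$ and $\tilde K\neq K$. Put $M_{ij}=(\tilde K_{ij}-K_{ij})u^1_iv^1_j$ and $Z=(u^0-u^1)^\top K(v^0-v^1)$. Then*
$$u^1\le u^0\le(1+\beta\varepsilon)u^1,\qquad v^1\le v^0\le(1+\alpha\varepsilon)v^1, \tag{3}$$
$$\mathrm{DD}=\alpha\sum_{ij}M_{ij}y^0_j,\qquad \mathrm{TSRN}=\sum_{ij}M_{ij}\big(\omega_0+\omega_1x_i^0+\omega_2y_j^0\big)+\omega_0Z. \tag{4}$$
*If $\beta(1+\alpha)\le1$, then $0<\mathrm{DD}<\mathrm{TSRN}$.*

*Proof.* The treated customers' equation reads $u_i^1/x_i^0+\beta\sum_jM_{ij}=\lambda_i$. This equation and its listing counterpart give
$$u_i^0-u_i^1=\beta x_i^0\sum_jM_{ij},\qquad v_j^0-v_j^1=\alpha y_j^0\sum_iM_{ij}. \tag{5}$$
In particular $v^1\le\bar v$, so $x_i^0\sum_jM_{ij}\le\varepsilon u_i^1x_i^0(K\bar v)_i\le\varepsilon u_i^1$. Together with the symmetric bound, this proves (3).

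By (2), $\mathrm{DD}=\sum_j(v^0_j-v^1_j)$. Likewise $C:=\sum_z\beta_z(\bar Q_{1z}-\bar Q_{0z})$ equals $\sum_i(u_i^0-u_i^1)$. The interaction $I:=\bar Q_{11}-\bar Q_{10}-\bar Q_{01}+\bar Q_{00}$ equals $\sum_{ij} M_{ij}+Z$. The factorial decomposition of the four cells gives
$$(1-\alpha\beta)\,\mathrm{TSRN}=\bar Q_{11}-Q_e=(1-\alpha)C+(1-\beta)\mathrm{DD}+\sigma I .$$
Substituting (5) proves (4). Finally,
$$\mathrm{TSRN}-\mathrm{DD}=\frac{1-\alpha}{1-\alpha\beta}\sum_{ij}M_{ij}\big(1-\beta+\beta x_i^0-\alpha\beta y_j^0\big)+\omega_0Z, \tag{6}$$
which is positive when $\beta(1+\alpha)\le1$. ∎

## 5 Theoretical Analysis

Unless stated otherwise, we make the following assumption.

**Assumption 1 (Proportional Treatment).** $\tilde K=\theta K$, where $\theta=1+\varepsilon$ and $\varepsilon>0$.

### 5.1 GTE Behavior

Let $Q(k)$ be the steady-state booking rate under $kK$. Put $G(k)=kQ'(k)$ and $G=G(1)$. A variational formula for $G$ takes the place of a closed form (proofs in Appendix A.1).

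**Lemma 2 (Variational Formula).** *We have*
$$G=\min_{\xi\in\mathbb R^n,\ \eta\in\mathbb R^m}\Big\{\sum_{ij}q_{ij}(1-\xi_i-\eta_j)^2+\sum_iu_i\xi_i^2+\sum_jv_j\eta_j^2\Big\}>0. \tag{7}$$
*The function $Q(k)$ is concave, and $\varepsilon G/(1+\varepsilon)\le\mathrm{GTE}\le\varepsilon G$.*

**Lemma 3 (Aggregate Bounds).** *In every market,*
$$\frac1G\ge\frac1X+\frac1V,\qquad \frac1G\ge\frac1Y+\frac1U,\qquad \frac1G\ge\frac1Q+\frac1U+\frac1V,\qquad G\ge\frac Y{1+B}.$$
*All four are equalities when $n=m=1$.*

### 5.2 Experimental Steady State

The next two lemmas compare the experiment with markets in which nobody is randomized (proofs in Appendix A.2).

**Lemma 4 (Cohort Comparison).** *Let $(\hat u,\hat v)$ solve (1) with a matrix $L\ge0$ in place of $K$. Let $\nu_{dz}\ge0$ be weights. Suppose positive vectors $u^d,v^z$ satisfy*
$$\sum_z\nu_{dz}\big[u^d(1+Lv^z)-\lambda\big]\le0\ \text{ for each } d,\qquad \sum_d\nu_{dz}\big[v^z(1+L^\top u^d)-\rho\big]\le0\ \text{ for each } z.$$
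*Then $\sum_{d,z}\nu_{dz}\big[(u^d)^\top Lv^z-\hat u^\top L\hat v\big]\le0$. The statement also holds with all three inequalities reversed.*

**Lemma 5 (Uniform Steady-State Bounds).** *In every market,*
$$\frac{v}{1+\alpha\varepsilon}\le v^1\le v,\qquad \Big(1-\frac{\varepsilon^2}4\Big)v\le v^0\le(1+\alpha\varepsilon)v.$$
*The same bounds hold for $u^1$ and $u^0$, with $u$ and $\beta$ in place of $v$ and $\alpha$.*

Define the *combined ratio* of a market by
$$\Gamma=\frac{\omega_0Q+\omega_1X+\omega_3Y}{G}.$$
By (3) and Lemma 5, $0\le Z\le\alpha\beta\varepsilon^2Q$. Substituting Lemma 5 into (4) and using Lemma 2 gives
$$\lim_{\varepsilon\downarrow0}\frac{\mathrm{DD}}{\mathrm{GTE}}=\frac{\alpha Y}G,\qquad \lim_{\varepsilon\downarrow0}\frac{\mathrm{DD}+\mathrm{TSRN}}{\mathrm{GTE}}=\Gamma. \tag{8}$$
The same substitution gives two finite-effect bounds, the second for $\varepsilon<2$:
$$\frac{\mathrm{DD}}{\mathrm{GTE}}\le(1+\alpha\varepsilon)(1+\varepsilon)\frac{\alpha Y}G,\qquad \frac{\mathrm{DD}+\mathrm{TSRN}}{\mathrm{GTE}}\ge\frac{(1-\varepsilon^2/4)\,\Gamma}{(1+\alpha\varepsilon)(1+\beta\varepsilon)}. \tag{9}$$

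We can now collect our results.

**Theorem 1 (Main Result).** *Under Assumption 1, the following hold for all $n,m\ge1$, $\mu>0$ and $\alpha,\beta\in(0,1)$.*

- **(i) TSRN Overestimation.** *$\mathrm{TSRN}>\mathrm{GTE}$ for every $\varepsilon>0$.*
- **(ii) DD Underestimation.** *$\mathrm{DD}<\mathrm{GTE}$ whenever $\alpha(1+\alpha\varepsilon)(1+\varepsilon)(1+B)<1$.*

*If also $\alpha,\beta\le\frac12$, there are thresholds $0<a^\dagger\le a^*$, depending only on $(\mu,\alpha,\beta)$, with the following properties.*

- **(iii) Heterogeneous Threshold.** *If $a<a^\dagger$, then DD wins for all $0<\varepsilon<\varepsilon_0$, where $\varepsilon_0>0$ is explicit and depends only on $(a,\mu,\alpha,\beta)$. For each $a>a^\dagger$, there is a market with this $a$ and $\mu$ in which TSRN wins for all small $\varepsilon$.*
- **(iv) Every Effect Size.** *If $n=m=1$, then DD wins for every $\varepsilon>0$ if and only if $a\le a^*$. For general $n,m$, DD wins for every $\varepsilon>0$ if $\max(Q,Q/\mu)\ge\frac45$.*
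- **(v) Explicit Values.** *If $\mu=1$, then $a^\dagger=a^*$, with value $\frac43+\frac{8\sqrt7}{21}$ at $\alpha=\beta=\frac12$. If $\alpha=\frac12$, then $a^\dagger>2$ for every $\mu$.*

Parts (i), (ii) and (iii) follow from Theorems 2, 3 and 4. Part (iv) follows from Theorems 5 and 6, and part (v) from Theorem 7.

### 5.3 The Signs of the Two Biases

Each of the two terms of TSRN errs in the direction of overestimation. This remains true for treatments whose lift varies moderately across pairs (proof in Appendix A.3).

**Theorem 2 (TSRN Overestimates).** *Suppose only that $\tilde K_{ij}=(1+\varepsilon_{ij})K_{ij}$, where $\max(\alpha,\beta)\,\varepsilon\le\varepsilon_{ij}\le\varepsilon$. Then*
$$\bar Q_{11}\ge Q_T,\qquad \omega_0\bar Q_{00}+\omega_1\bar Q_{01}+\omega_2\bar Q_{10}\le Q,$$
*and hence $\mathrm{TSRN}\ge\mathrm{GTE}$. Under Assumption 1,*
$$\mathrm{TSRN}-\mathrm{GTE}\ \ge\ \frac{\sigma\,(\varepsilon Q-\mathrm{GTE})}{1+(1-\sigma)\varepsilon}\ >\ 0. \tag{10}$$

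**Theorem 3 (DD Underestimates).** *We have $\mathrm{DD}/\mathrm{GTE}\le\alpha(1+\alpha\varepsilon)(1+\varepsilon)(1+B)$. If $n=m=1$, the ratio tends to $\alpha(1+B)$ as $\varepsilon\downarrow0$.*

*Proof.* Combine (8) and (9) with the last bound of Lemma 3. ∎

For $\alpha\le\frac12$, DD therefore underestimates small effects whenever $B<1$. This covers every market in which each customer type books with probability at most $\frac12$. It also covers single-type markets with $\mu\ge1$, since $y\le x$ there. For example, if $\alpha=\frac12$ and no type converts above 10%, then DD underestimates for all $\varepsilon\le0.46$.

Unlike the sign of TSRN's bias, the sign of DD's bias is not universal (proof in Appendix A.7).

**Proposition 1 (DD Can Overestimate).**

*(a) Let $n=m=\mu=1$ and $\alpha=\beta=\frac12$. For each fixed $\varepsilon>0$, DD overestimates once $a$ is small enough.*

*(b) For any $a,\mu,\alpha,\beta$, there is a market with $n=m=2$ in which, for all small $\varepsilon$, DD overestimates. In that market and for small $\varepsilon$, DD wins if $\beta(1+\alpha V)<1$, and TSRN wins if $\beta(1+\alpha V)>1$.*

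### 5.4 Comparing Bias Magnitudes

Throughout this subsection $\alpha,\beta\le\frac12$. Proposition 1(b) shows that some upper bound on $\beta$ is needed. By Lemma 1 and Theorem 2,
$$\text{DD wins}\iff \mathrm{DD}+\mathrm{TSRN}>2\,\mathrm{GTE}, \tag{11}$$
and TSRN wins under the reverse strict inequality. By (8), for small effects we must compare $\Gamma$ with $2$.

Fix $\mu$, and regard $U=\mu-Q$ and $V=1-Q$ as functions of $Q$. Define
$$G_1(Q)=\Big(\frac1Q+\frac1U+\frac1V\Big)^{-1},\qquad F(\gamma;Q)=\frac{\omega_0Q}{\gamma}+\frac{\omega_1V}{V-\gamma}+\frac{\omega_3U}{U-\gamma},$$
$$\Gamma_1(Q)=F(G_1(Q);Q),\qquad \Gamma_{\min}(Q)=\min_{0<\gamma\le G_1(Q)}F(\gamma;Q).$$
The function $F$ is convex in $\gamma$. By the equality case of Lemma 3, $\Gamma_1(Q)$ is the combined ratio of the single-type market.

**Lemma 6 (Unique Thresholds).** *Both $\Gamma_1$ and $\Gamma_{\min}$ are continuous and strictly increasing on $(0,\min(\mu,1))$. Both are below $2$ near the left endpoint and tend to $\infty$ at the right endpoint.*

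Define $a^*$ as the value of $a$ at which $\Gamma_1=2$, and $a^\dagger$ as the value at which $\Gamma_{\min}=2$. Since $\Gamma_{\min}\le\Gamma_1$, we have $a^\dagger\le a^*$.

The next theorem identifies the least favorable markets for DD. They consist of one single-type submarket and one almost fully booked submarket. It is proved, with Lemma 6, in Appendix A.4.

**Theorem 4 (Sharp Heterogeneous Threshold).** *Over all markets with given $\mu$ and $Q$, the infimum of $\Gamma$ is $\Gamma_{\min}(Q)$. It is approached by markets with $n=m=2$. If $a<a^\dagger$, then DD wins in every such market for*
$$0<\varepsilon<\varepsilon_0:=2\,\frac{\Gamma_{\min}(Q)-2}{\Gamma_{\min}(Q)+2}.$$
*If $a>a^\dagger$, then TSRN wins for all small $\varepsilon$ in at least one such market.*

In a single-type market, the least favorable effect size for DD is the infinitesimal one (proof in Appendix A.5).

**Theorem 5 (Every Effect Size, Single Type).** *If $n=m=1$, then for every $\mu>0$ and $\varepsilon>0$,*
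$$\mathrm{DD}+\mathrm{TSRN}>\Gamma_1(Q)\cdot\mathrm{GTE}.$$
*Hence DD wins for every $\varepsilon>0$ if $a\le a^*$, and TSRN wins for all small $\varepsilon$ if $a>a^*$.*

**Theorem 6 (Every Effect Size, Many Types).** *If $\max(Q,Q/\mu)\ge1/(1+\sigma)$, then DD wins for every $\varepsilon>0$. Since $\sigma\ge\frac14$, the value $\frac45$ always suffices.*

*Proof.* Put $W(k)=\min(\mu,1)-Q(k)$ and $W=W(1)$. The hypothesis says that $W\le\sigma Q$. Lemma 3, applied to $kK$, gives
$$\frac{d\log(Q(k)/W(k))}{d\log k}=G(k)\Big(\frac1{Q(k)}+\frac1{W(k)}\Big)\le1 .$$
Thus $(Q+\mathrm{GTE})/(W-\mathrm{GTE})\le\theta Q/W$, and so
$$\mathrm{GTE}\le\frac{\varepsilon QW}{W+\theta Q}\le\frac{\varepsilon\sigma Q}{\sigma+\theta}.$$
This gives $\sigma(\varepsilon Q-\mathrm{GTE})\ge\theta\,\mathrm{GTE}$. By (10), $\mathrm{TSRN}\ge2\,\mathrm{GTE}$. Since $\mathrm{DD}>0$, (11) applies. ∎

Finally, we evaluate the thresholds (proof in Appendix A.6).

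**Theorem 7 (Explicit Thresholds).**

*(a) Let $\mu=1$ and $\kappa=1+\alpha-\omega_0$. Then $\Gamma_{\min}=\Gamma_1$ identically, and*
$$a^\dagger=a^*=\frac{(1-Q^*)^2}{Q^*},\qquad Q^*=\frac{2(1-\alpha)}{2+\omega_0+\sqrt{(2+\omega_0)^2-4\kappa(1-\alpha)}}.$$

*(b) If $\alpha=\frac12$, then $a^\dagger>2$ for every $\mu>0$ and $\beta\le\frac12$.*

For $\mu=1$ and $\alpha=\frac12$, $a^*$ is the threshold of Chawla and Syrgkanis. At $\beta=\frac12$ we get $Q^*=1-2/\sqrt7\approx0.244$ and $a^\dagger=\frac43+\frac{8\sqrt7}{21}$. So in a balanced market with 50–50 splits, occupancy of 25% or more ensures that DD wins for small effects, whatever the types. At $a=1$ we have $\Gamma_{\min}=(35-3\sqrt5)/12$, and Theorem 4 covers all $\varepsilon\le0.16$.

### 5.5 Limitations

We do not prove that $a<a^\dagger$ makes DD win at every effect size in a heterogeneous market. The range $\varepsilon\ge\varepsilon_0$ remains open there, except under the hypothesis of Theorem 6. Apart from Lemma 1 and the first part of Theorem 2, our results require a proportional treatment. We do not study variance.

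## 6 Conclusion

Under a proportional treatment, TSRN overestimates throughout the mean field model. When at most half of each side is treated, the advantage of DD extends to heterogeneous and imbalanced markets under a sharp condition on baseline totals. In single-type markets, and in heterogeneous markets with high occupancy or conversion, it extends to effects of every size.

## Appendix A: Proofs of Main Results

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Work at the steady state of $kK$. Put $\xi_i=-d\log u_i/d\log k$ and $\eta_j=-d\log v_j/d\log k$. Then $d\log q_{ij}/d\log k=1-\xi_i-\eta_j$. Differentiating (1) gives
$$\sum_jq_{ij}(1-\xi_i-\eta_j)=u_i\xi_i,\qquad \sum_iq_{ij}(1-\xi_i-\eta_j)=v_j\eta_j .$$
These are the first-order conditions of the strictly convex problem (7). Substituting them into the objective shows that its minimum is $\sum_{ij} q_{ij}(1-\xi_i-\eta_j)=G(k)$. The objective never vanishes, so $G(k)>0$.

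Projecting every coordinate onto $[0,1]$ increases none of $|\xi_i|$, $|\eta_j|$ and $|\xi_i-(1-\eta_j)|$. The unique minimizer therefore has all its coordinates in $[0,1]$. Hence each coefficient $q_{ij},u_i,v_j$ in (7) has elasticity in $[-1,1]$ with respect to $k$. For $k<k'$, comparing the two objectives gives
$$k/k'\le G(k')/G(k)\le k'/k .$$
So $Q'(k)=G(k)/k$ is nonincreasing, and $G/k^2\le Q'(k)\le G$ for $k\ge1$. Integrating over $[1,\theta]$ completes the proof. ∎

*Proof of Lemma 3.* We use the identity $\min\{\sum_l c_lt_l^2:\sum_l t_l=1\}=(\sum_l1/c_l)^{-1}$, valid for positive $c_l$.

In (7), take $\xi_i=p(1-x_i)$ and $\eta_j=1-p$. Since $\sum_jq_{ij}=\lambda_i(1-x_i)$ and $u_i=\lambda_ix_i$, the objective equals
$$p^2\sum_i\lambda_ix_i(1-x_i)+(1-p)^2V=p^2X+(1-p)^2V .$$
Minimizing over $p$ gives the first bound. The second is symmetric. Taking constant vectors $\xi$ and $\eta$ gives the third.

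For the fourth, the objective is at least
$$\sum_{K_{ij}>0}q_{ij}\Big[(1-\xi_i-\eta_j)^2+\frac{x_i\xi_i^2}{1-x_i}+\frac{y_j\eta_j^2}{1-y_j}\Big].$$
Each bracket is at least $y_j/\big(1+y_j(1-x_i)/x_i\big)\ge y_j/(1+B)$.

When $n=m=1$, the third and fourth arguments lose nothing. In that case $1/X=1/Q+1/U$ and $1/Y=1/Q+1/V$, so the first two bounds are equalities as well. ∎

### A.2 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Define a matrix with rows $(i,d)$ and columns $(j,z)$ by
$$e_{(i,d),(j,z)}=\nu_{dz}L_{ij}\big(u^d_iv^z_j-\hat u_i\hat v_j\big).$$
Let $\mathcal I=\{(i,d):u_i^d\ge\hat u_i\}$ and $\mathcal J=\{(j,z):v_j^z\ge\hat v_j\}$. The sum of row $(i,d)$ is
$$\sum_z\nu_{dz}\big[u^d(1+Lv^z)-\lambda\big]_i-(u^d_i-\hat u_i)\sum_z\nu_{dz},$$
which is nonpositive on $\mathcal I$. Likewise, columns in $\mathcal J$ have nonpositive sums. The entries are nonnegative on $\mathcal I\times\mathcal J$ and nonpositive on $\mathcal I^c\times\mathcal J^c$. Writing $e(\cdot,\cdot)$ for block sums,
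$$e(\mathrm{all},\mathrm{all})=e(\mathcal I,\mathrm{all})+e(\mathrm{all},\mathcal J)-e(\mathcal I,\mathcal J)+e(\mathcal I^c,\mathcal J^c)\le0 .$$
For the reversed statement, reverse the inequalities defining $\mathcal I$ and $\mathcal J$. Every sign above then reverses. ∎

*Proof of Lemma 5.* By the symmetry of (2), it suffices to treat listings.

**A monotone map.** For a positive pair $s=(s^0,s^1)$, define
$$u^d[s]=\frac{\lambda}{1+\sum_z\beta_z\theta^{dz}Ks^z},\qquad T^z(s)=\frac{\rho}{1+\sum_d\alpha_d\theta^{dz}K^\top u^d[s]} .$$
Here $\theta^{dz}$ is $\theta$ if $d=z=1$ and $1$ otherwise. The map $T$ is monotone and fixes $(v^0,v^1)$. For $t>1$ we have $u^d[ts]\ge u^d[s]/t$, so $T(ts)<tT(s)$ in every coordinate.

If $s\le T(s)$ and $T(s')\le s'$, then $s\le s'$. Otherwise the largest coordinate $t$ of $s/s'$ exceeds $1$, and $s\le T(ts')<ts'$ is a contradiction.

**Test vectors.** Choose $S\in[1,1+\alpha\varepsilon]$ and $R\in[1,1+\beta\varepsilon]$ with
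$$R=1+\frac{\beta\varepsilon}{\beta+(1-\beta)S},\qquad S=1+\frac{\alpha\varepsilon}{\alpha+(1-\alpha)R}.$$
They exist because the composite map sends $[1,1+\alpha\varepsilon]$ continuously into itself. For $t>0$, put $A_0=tS$, $A_1=t$ and $s^z=A_zv$. Define
$$b_d=\sum_z\beta_z\theta^{dz}A_z,\qquad \pi_{dz}=\alpha_d\theta^{dz}A_z/b_d .$$
The equation for $R$ gives $b_1=Rb_0$. The equation for $S$ then gives
$$\sum_d\pi_{d0}=\frac{tS\,((1-\alpha)R+\alpha)}{b_1}=\frac{t\,((1-\alpha)R+\alpha\theta)}{b_1}=\sum_d\pi_{d1}.$$
Since $\sum_{d,z}\beta_z\pi_{dz}=1$, both sums equal $1$.

Let $f_i(b)=\lambda_ib/(1+b(Kv)_i)$. This function is increasing and concave, with $f_i(1)=u_i$. Direct substitution gives
$$\frac{\rho\,s^z}{T^z(s)}=v\,(A_z+K^\top g^z),\qquad\text{where } g_i^z=\sum_d\pi_{dz}f_i(b_d).$$

**Upper bounds.** Take $t=1$. Then $A_z\ge1$ and $b_d\ge1$, so $g^z\ge u$. By (1), $s\ge T(s)$. Hence $v^1\le v$ and $v^0\le Sv\le(1+\alpha\varepsilon)v$.

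**Lower bounds.** Take $t=1/(1+\alpha\varepsilon)$. Then $A_z\le1$. Also $\sum_d\pi_{dz}b_d=A_z\sum_d\alpha_d\theta^{dz}$, which is $tS\le1$ for $z=0$ and $1$ for $z=1$. Jensen's inequality gives $g^z\le u$, so $s\le T(s)$. Hence $v^1\ge tv$ and $v^0\ge tSv$. Finally,
$$1-tS\le1+\alpha\varepsilon-S=\frac{\alpha(1-\alpha)\varepsilon(R-1)}{\alpha+(1-\alpha)R}\le\frac{\varepsilon^2}4 .\qquad∎$$

### A.3 Proof of Theorem 2: TSRN Overestimates

By (3) and the lower bound on $\varepsilon_{ij}$, we have $Kv^0\le(1+\alpha\varepsilon)Kv^1\le\tilde Kv^1$. Similarly $K^\top u^0\le\tilde K^\top u^1$. The treated cohorts' equations in (2) therefore give
$$u^1(1+Kv^0)\le\lambda\le u^1(1+\tilde Kv^1),\qquad v^1(1+K^\top u^0)\le\rho\le v^1(1+\tilde K^\top u^1). \tag{12}$$

**The treated cell.** Apply the reversed form of Lemma 4 with $L=\tilde K$ and all weight on cell $(1,1)$. The right-hand inequalities in (12) give $\bar Q_{11}\ge Q_T$.

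**The other three cells.** Apply Lemma 4 with $L=K$, $\nu_{11}=0$, and $\nu_{dz}=\alpha_d\beta_z$ otherwise. The hypotheses for $d=0$ and $z=0$ hold with equality by (2). Those for $d=1$ and $z=1$ are the left-hand inequalities in (12). Dividing the conclusion by $1-\alpha\beta$ gives $\omega_0\bar Q_{00}+\omega_1\bar Q_{01}+\omega_2\bar Q_{10}\le Q$.

**The quantitative bound.** Under Assumption 1, put $k=1+(1-\sigma)\varepsilon$. By (3),
$$(1-\beta)v^0+\beta\theta v^1\le kv^1,\qquad (1-\alpha)u^0+\alpha\theta u^1\le ku^1 .$$
So the argument for the treated cell also works with $L=kK$. Together with the concavity of $Q(\cdot)$, it gives
$$\frac k\theta\,\bar Q_{11}\ge Q(k)\ge Q+(1-\sigma)\mathrm{GTE}.$$
Therefore
$$\mathrm{TSRN}-\mathrm{GTE}\ge\bar Q_{11}-Q-\mathrm{GTE}\ge\frac{\sigma(\varepsilon Q-\mathrm{GTE})}k .$$
This is positive because $\mathrm{GTE}\le\varepsilon G<\varepsilon Q$ by Lemmas 2 and 3. ∎

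### A.4 Proofs of Lemma 6 and Theorem 4: The Heterogeneous Threshold

For $\alpha,\beta\le\frac12$ we have $\omega_1,\omega_2\le\omega_0$. Hence
$$\omega_0\ge\tfrac13,\qquad \kappa:=\omega_1+\omega_3=1+\alpha-\omega_0\le\tfrac76<4\omega_0 . \tag{13}$$

*Proof of Lemma 6.* Substituting $G_1$ into $F$ gives
$$\Gamma_1(Q)=1+\alpha+\omega_0\frac QU+\omega_0\frac QV+\omega_1\frac{QU}{\mu V}+\omega_3\frac{QV}U. \tag{14}$$
The term $Q/U$ is strictly increasing, and $(Q/V)'=1/V^2$.

- If $\mu\le1$, then $QV/U$ is increasing, and $(QU/(\mu V))'\ge-Q/(\mu V)\ge-1/V^2$.
- If $\mu\ge1$, then $QU/V$ is increasing, and $(QV/U)'\ge-Q/U\ge-Q/V\ge-1/(4V^2)$.

Since $\omega_1\le\omega_0$ and $\omega_3\le4\omega_0$, the function $\Gamma_1$ is strictly increasing in both cases.

Now let $Q_a<Q_b$, and let $\gamma$ attain $\Gamma_{\min}(Q_b)$. For this $\gamma$, the function $F(\gamma;\cdot)$ is strictly increasing on $(0,Q_b]$. If $\gamma\le G_1(Q_a)$, then
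$$\Gamma_{\min}(Q_b)>F(\gamma;Q_a)\ge\Gamma_{\min}(Q_a).$$
Otherwise $\gamma=G_1(Q_c)$ for some $Q_c\in(Q_a,Q_b]$, and
$$\Gamma_{\min}(Q_b)\ge F(\gamma;Q_c)=\Gamma_1(Q_c)>\Gamma_1(Q_a)\ge\Gamma_{\min}(Q_a).$$

The function $F(tG_1(Q);Q)$ is continuous in $(t,Q)$ for $t\in(0,1]$. It diverges as $t\downarrow0$, uniformly in $Q$, because it is at least $\omega_0/t$. So the minimum is attained and is continuous in $Q$. The endpoint claims follow from $\omega_0Q/G_1\le\Gamma_{\min}\le\Gamma_1$ and $\Gamma_1(0^+)=1+\alpha<2$. ∎

*Proof of Theorem 4.*

**Lower bound.** Lemma 3 gives $G\le G_1(Q)$, $X/G\ge V/(V-G)$ and $Y/G\ge U/(U-G)$. Hence $\Gamma\ge F(G;Q)\ge\Gamma_{\min}(Q)$.

**Sharpness.** Any positive triple $(q',u',v')$ is the steady state of a single-type *block* with arrival rate $q'+u'$, listing mass $q'+v'$ and $K=q'/(u'v')$. For this block,
$$X=\frac{q'u'}{q'+u'},\qquad Y=\frac{q'v'}{q'+v'},\qquad \frac1G=\frac1{q'}+\frac1{u'}+\frac1{v'} .$$
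The quantities $Q,U,V,X,Y,G$ add over blocks that do not interact.

Given $0<\gamma<G_1(Q)$, define $q'\in(0,Q)$ by $1/\gamma=1/q'+1/U+1/V$. For small $\zeta>0$, combine the blocks
$$(q',\,U-\zeta,\,V-\zeta)\qquad\text{and}\qquad(Q-q',\,\zeta,\,\zeta).$$
This market has arrival rate $\mu$, listing mass $1$ and booking rate $Q$. The second block contributes at most $\zeta$ to each of $X$, $Y$ and $G$. So $\Gamma\to F(\gamma;Q)$ as $\zeta\downarrow0$. By continuity of $F$, the infimum of $\Gamma$ is $\Gamma_{\min}(Q)$.

**Conclusion.** If $a>a^\dagger$, one of these markets has $\Gamma<2$. By (8), TSRN wins there for small $\varepsilon$. If $a<a^\dagger$, then $\Gamma_{\min}(Q)>2$. For $\varepsilon<\varepsilon_0$, (9) gives
$$\frac{\mathrm{DD}+\mathrm{TSRN}}{\mathrm{GTE}}\ge\frac{2-\varepsilon}{2+\varepsilon}\,\Gamma_{\min}(Q)>2 .$$
So DD wins by (11). ∎

### A.5 Proof of Theorem 5: Every Effect Size

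All quantities are now scalars. Put
$$c=Q/\mu,\quad o=Q,\quad \xi=G/U,\quad \eta=G/V,\quad \delta=\mathrm{GTE}/G,\quad E=M/Q.$$
By Lemma 3, $G/Q=1-\xi-\eta$. It follows that $\xi=c(1-\eta)$ and $\eta=o(1-\xi)$. The main step is to prove $E\ge\delta$, using the function
$$H_{p,r}(t)=\frac{t(1-prt)}{(1-pt)(1-rt)}=\frac{1+(1-p-r)t}{(1-pt)(1-rt)}-1 .$$

**The global treatment.** Divide $Q+\mathrm{GTE}=\theta K(U-\mathrm{GTE})(V-\mathrm{GTE})$ by $Q=KUV$. With $s=\max(\xi,\eta)$, this gives
$$\varepsilon=H_{\xi,\eta}(\delta),\qquad 0<\delta<1/s. \tag{15}$$
The second expression for $H$ shows that $H_{\xi,\eta}$ is strictly increasing on $[0,1/s)$.

**The experiment.** We have $Q_e=K\bar u\bar v+\alpha\beta M$, with $\bar u=\mu-Q_e$ and $\bar v=1-Q_e$. The function $t-K(\mu-t)(1-t)$ is increasing on $[0,\min(\mu,1)]$ and vanishes at $Q$. Hence $Q_e>Q$, and so $x^0>x$ and $y^0>y$. Moreover,
$$\frac1{x^0y^0}=(1+K\bar v)(1+K\bar u)=1+K(\mu+1-Q_e-\alpha\beta M)\le\frac1{xy}-\alpha\beta KM .$$
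Put $p=\beta c$ and $r=\alpha o$. Since $Q=K\mu xy$, we have $KxyQ=co$. The last display therefore says that $xy/(x^0y^0)\le1-prE$.

By (5), $u^1=\mu x^0(1-pE)$ and $v^1=y^0(1-rE)$, so both factors in parentheses are positive. Substituting into $M=\varepsilon Ku^1v^1$ gives
$$\varepsilon=\frac{xy}{x^0y^0}\cdot\frac{E}{(1-pE)(1-rE)}\le H_{p,r}(E). \tag{16}$$

**Comparing the two functions.** We claim that $H_{p,r}\le H_{\xi,\eta}$ on $[0,1/s)$. Since $\xi+\eta\le1$, we have $c=\xi/(1-\eta)\le\xi+\eta\le2s$. Similarly $o\le2s$. Hence $p,r\le s$, and it suffices to show that
$$N(t)=(1-\xi\eta t)(1-pt)(1-rt)-(1-prt)(1-\xi t)(1-\eta t)$$
is nonnegative on $[0,1/s]$. Its constant and cubic terms vanish. So $N(t)/t$ is affine, and we need only check the two endpoints.

At $t=1/s$, the second product is zero and the first is nonnegative. At $t=0$, the affine function has value $(1-p)(1-r)-(1-\xi)(1-\eta)$. Solving the two relations for $\xi$ and $\eta$ gives
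$$(1-\xi)(1-\eta)=\frac{(1-c)(1-o)}{(1-co)^2}\le\frac1{(1+c)(1+o)}\le\Big(1-\frac c2\Big)\Big(1-\frac o2\Big)\le(1-p)(1-r).$$
The first inequality uses $(1-co)^2-(1-c^2)(1-o^2)=(c-o)^2$. The second uses $(1+t)(1-t/2)\ge1$ on $[0,1]$. This proves the claim.

**Conclusion.** If $E<\delta$, then (15), (16) and the claim give
$$\varepsilon\le H_{p,r}(E)\le H_{\xi,\eta}(E)<H_{\xi,\eta}(\delta)=\varepsilon,$$
which is impossible. So $E\ge\delta$. By (4),
$$\mathrm{DD}+\mathrm{TSRN}>M(\omega_0+\omega_1x+\omega_3y)=EG\,\Gamma_1(Q)\ge\Gamma_1(Q)\cdot\mathrm{GTE}.$$
The remaining statements follow from (8), (11) and Lemma 6. ∎

### A.6 Proof of Theorem 7: Explicit Thresholds

**Part (a).** Here $U=V=1-Q$, $G_1=QV/(1+Q)$ and $V-G_1=V/(1+Q)$. Therefore
$$\partial_\gamma F(G_1;Q)=\frac{(1+Q)^2}{QV^2}\,(\kappa QV-\omega_0)\le0,$$
by $QV\le\frac14$ and (13). By convexity, $F$ is minimized at $\gamma=G_1$. So $\Gamma_{\min}=\Gamma_1$.

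By (14), $\Gamma_1=(1+Q)\big(\kappa+\omega_0/(1-Q)\big)$. The equation $\Gamma_1=2$ becomes
$$\kappa Q^2-(2+\omega_0)Q+1-\alpha=0 .$$
The left side is positive at $0$ and equals $-2\omega_0$ at $1$. The root in $(0,1)$ is thus the smaller root, which is $Q^*$.

**Part (b).** By Lemma 6, it suffices to show that $F(\gamma;Q)>2$ whenever $a\le2$ and $0<\gamma\le G_1(Q)$. For $\alpha=\frac12$, we have $\omega_1=1-2\omega_0$, $\omega_3=\omega_0+\frac12$ and $\omega_0\in[\frac13,\frac12]$. So $F$ is affine in $\omega_0$, and we check the two endpoints.

Put $h=Q/\gamma$. The condition $a\le2$ says that $Q/U\ge V/2$. Hence
$$h\ge1+\frac QV+\frac QU\ge\frac1V+\frac V2\ge\frac32,\qquad \frac\gamma U\ge\frac V{2h},\qquad \frac\gamma V=\frac{1-V}{Vh}.$$

*Case $\omega_0=\frac13$.* For $t<1$ we have $\frac1{1-t}\ge1+t$ and $\frac1{1-t}\ge\frac{8+16t}9$. The latter is equivalent to $(1-4t)^2\ge0$. Apply these at $t=\gamma/V$ and $t=\gamma/U$, respectively:
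$$F\ge\frac{29}{27}+\frac h3+\frac1h\Big(\frac1{3V}+\frac{20V}{27}-\frac13\Big).$$
By the AM–GM inequality, the bracket is at least $\frac{4\sqrt5}9-\frac13>0.66$. A second application gives $F>\frac{29}{27}+2\sqrt{0.22}>2$.

*Case $\omega_0=\frac12$.* Since $V\ge1/h$, we have $\gamma/U\ge1/(2h^2)$. Hence
$$F\ge\frac h2+1+\frac1{2h^2-1}.$$
The right side exceeds $2$ exactly when $(2-h)(2h^2-1)<2$. This cubic equals $\frac74$ at $h=\frac32$. Its derivative $1+8h-6h^2$ is negative for $h\ge\frac32$, so the inequality holds. ∎

### A.7 Proof of Proposition 1: DD Can Overestimate

**Part (a).** By symmetry and uniqueness, $u^d=v^d$. Write $v^z=\sqrt a\,t_z$. Then (2) becomes
$$\sqrt a\,t_0+\tfrac12t_0(t_0+t_1)=1,\qquad \sqrt a\,t_1+\tfrac12t_1(t_0+\theta t_1)=1 .$$
Both $t_z$ are at most $\sqrt2$. As $a\downarrow0$, every limit point satisfies $t_1=\theta^{-1/2}t_0$ and $t_0^2=2/(1+\theta^{-1/2})$.

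The available mass under $kK$ solves $v+kv^2/a=1$. So $\mathrm{GTE}/\sqrt a\to1-\theta^{-1/2}$. Since $\mathrm{DD}=\sqrt a\,(t_0-t_1)$,
$$\frac{\mathrm{DD}}{\mathrm{GTE}}\to\sqrt{\frac2{1+\theta^{-1/2}}}>1 .$$

**Part (b).** The values $a$ and $\mu$ determine $Q$, $U$ and $V$. As in Appendix A.4, combine the blocks $(Q-\zeta,\zeta,V-\zeta)$ and $(\zeta,U-\zeta,\zeta)$. As $\zeta\downarrow0$, we have $X,G\to0$ and $Y\to QV$. So $\alpha Y/G>1$ for small $\zeta$, and by (8) DD overestimates for small $\varepsilon$.

Both estimators then overestimate, so the smaller one wins. By (6) and Lemma 5,
$$\lim_{\varepsilon\downarrow0}\frac{\mathrm{TSRN}-\mathrm{DD}}{\varepsilon}=\frac{1-\alpha}{1-\alpha\beta}\big((1-\beta)Q+\beta X-\alpha\beta Y\big).$$
For small $\zeta$, this has the sign of $1-\beta(1+\alpha V)$ whenever that number is nonzero. ∎
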